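# Convergence of Adapting by Pruning: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Adapting by pruning learns a mask for a pre-trained network, using a sharp sigmoid in the forward pass and a softer one in the backward pass. Theorem 1 of Gao, Colombo and Wang (2021) bounds the expected error of its last iterate for convex losses. We show that **this theorem is false as stated, so it has no proof at full strength**. We prove a corrected bound of order $\log T/\sqrt T$ for the same iterate, step sizes and assumption. The proof needs one scalar Taylor expansion and one recursion on averages. Explicit examples show that the corrected rate is tight and that the original constants must change. We also recover the original inequality under extra conditions on the initialisation and the sigmoid slopes.

## 1 Introduction

A pre-trained network can be adapted to a new task by deleting some connections and leaving the others unchanged. Gao et al. (2021) give each connection a real score, relax the mask to $\sigma(t_l\theta)$, and train the scores $\theta\in\mathbb R^d$ by a variant of stochastic gradient descent (SGD). To limit vanishing gradients, the backward pass replaces the slope $t_l$ by a smaller slope $t_s$.

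Let $\mathcal L(\theta)$ be the training loss of the relaxed mask and $\theta^*$ its minimiser. Suppose that the loss is convex in the mask, its gradients are bounded by $G$, and the step sizes are $c/\sqrt i$. Their Theorem 1 asserts that

$$
\mathbb E[\mathcal L(\theta_T)-\mathcal L(\theta^*)]\le \frac1{c\sqrt T}+\frac{cG^2(1+C)(1+\log T)}{T},\tag{1}
$$

where

$$
C=1-2t_lt_s\,\sigma'(t_lM)\,\sigma'(t_sM)+\rho^2,\qquad \rho=\frac{t_lt_s}{16},
$$

and $M$ is the largest magnitude of the iterates. Since $0<\sigma'\le1/4$, every value of $M$ gives

$$
(\rho-1)^2\le C\le 1+\rho^2.\tag{2}
$$

We set out to simplify the proof of Eq. (1). Because the inequality is false, we instead give a short proof of a corrected statement.

**Contributions.** Firstly, we prove a last-iterate bound with the same two-term form as Eq. (1) and no additional hypothesis (§3). It does not require bounded iterates. For $t_l>t_s$, it does not require a minimiser to exist.

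Secondly, we refute Eq. (1) for every choice of $t_l,t_s,c$ and $G$ (§4.1). The denominator $T$ has to be replaced by $\sqrt T$.

Finally, we show that this replacement alone does not repair the theorem (§4.2). The bound must also depend on the initialisation, and its constant must grow exponentially in $cGt_s^2$.

## 2 Related Work

**Mask Learning and Mirror Descent.** The two-slope update comes from Colombo and Gao (2020), who build on BinaryConnect (Courbariaux et al., 2015). They rewrite it as SGD on the mask plus an error term, and bound the norm of that term. Gao et al. (2021) place their proof in a separate supplement, which we have not seen. Our counterexamples concern the statement itself.

Ajanthan et al. (2021) interpret straight-through updates as mirror descent. Amid and Warmuth (2020) identify reparameterised gradient flows with mirror flows. Our potential is the Bregman divergence suggested by this correspondence, written in terms of the scores.

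The closest discrete-time analyses we know are those of Ghai et al. (2022) and Barakat et al. (2026), which give regret $O(T^{2/3})$ and $O(\sqrt T)$, respectively. They work on compact domains, compare each gradient step with an auxiliary mirror step, and then analyse perturbed mirror descent. We expand the potential directly along the actual step, so neither the auxiliary step nor compactness is needed. Soleymani et al. (2026) also telescope general smooth potentials along gradient descent, for a different notion of regret.

**Last-Iterate Analysis.** Comparing the tail of a run with an earlier iterate is an idea of Shamir and Zhang (2013). Our recursion on averages rearranges the step-size-weighted version of their argument, found in Lin et al. (2016) and Orabona (2020). The example in §4.1 adapts the triangular construction of Harvey et al. (2019) to sigmoid masks and differentiable losses. We prove everything that we use from these works.

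## 3 Our Method

As in the original theorem, the task-specific parameters are fixed, and we omit them. We write $\ell(z;v)$ for the loss of a mask $v\in[0,1]^d$ on a sample $z$ from the finite set $D_{train}$. In §3.1 we recall the update and define a potential for it. In §3.2 we state the corrected theorem. All proofs are in the Supplementary Material at the end of this paper.

### 3.1 Continuous Approximation

Let $\sigma(s)=1/(1+e^{-s})$, fix $t_l\ge t_s>0$, and put

$$
m(s)=\sigma(t_ls),\qquad h(s)=t_s\sigma'(t_ss).
$$

Both functions act on vectors entry by entry. The objective and its infimum are

$$
\mathcal L(\theta)=|D_{train}|^{-1}\sum_{z\in D_{train}}\ell(z;m(\theta)),\qquad \mathcal L^*=\inf_\theta\mathcal L(\theta).
$$

From a fixed $\theta_1$, with independent uniform samples $z_i$, the update is

$$
\theta_{i+1}=\theta_i-\alpha_i\,h(\theta_i)\odot g_i,\qquad g_i=\nabla_v\ell(z_i;m(\theta_i)),\qquad \alpha_i=\frac c{\sqrt i}.\tag{3}
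$$

The identities $\sigma'(s)=e^{-|s|}/(1+e^{-|s|})^2$ and $\sigma''=(1-2\sigma)\sigma'$ give

$$
0<m'\le \frac{t_l}4,\qquad 0<h\le h(0)=\frac{t_s}4,\qquad |h'|\le t_sh,\tag{4}
$$

$$
\frac{t_s}4e^{-t_s|s|}\le h(s)\le t_se^{-t_s|s|}.\tag{5}
$$

For a reference point $y$, convexity controls $g_i^\top(m(\theta_i)-m(y))$, but the step in Eq. (3) carries the extra factor $h$. We therefore choose a potential whose derivative cancels this factor:

$$
\Phi_y(\theta)=\sum_{j=1}^d\phi_{y^{(j)}}(\theta^{(j)}),\qquad \phi_u(x)=\int_u^x\frac{m(s)-m(u)}{h(s)}\,ds.
$$

Superscripts denote coordinates. Since $m$ is increasing, $\Phi_y\ge0$. Also $\Phi_y(y)=0$.

### 3.2 Convergence Analysis

We make the same assumption as Gao et al. (2021).

**Assumption 1.** For each $z$, the function $\ell(z;\cdot)$ is convex and differentiable on $[0,1]^d$, with $\|\nabla_v\ell(z;v)\|\le G$ in the Euclidean norm.

**Theorem 1.** *Under Assumption 1, the iterates in Eq. (3) satisfy, for every $T\ge1$,*

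$$
\mathbb E[\mathcal L(\theta_T)]-\mathcal L^*\le\frac{R}{c\sqrt T}+\frac{cG^2K(3+2\log T)}{\sqrt T},
$$

*where*

$$
K=\frac{t_s(t_l+4t_s)}{32}\,e^{\lambda},\qquad \lambda=\frac{cGt_s^2}4,
$$

*and $R=\Phi_{\theta^*}(\theta_1)$ for any minimiser $\theta^*$. Whether or not a minimiser exists, one may take $R=\sup_y\Phi_y(\theta_1)$.*

When the two slopes differ, this supremum is finite. The theorem then also covers optimal masks with entries 0 or 1, which no finite score represents.

**Corollary 2.** *If $t_l>t_s$, Theorem 1 holds with*

$$
R=\frac{4d}{t_s(t_l-t_s)}+\frac4{t_s^2}\sum_{j=1}^d\Big(e^{t_s|\theta_1^{(j)}|}-1\Big).
$$

*Suppose further that $\theta_1=0$, $t_l\ge4t_s$ and $t_lt_s\ge6d$. Then:*

1. *If $\rho\ge2+3e^\lambda$, Eq. (1) holds for all $T$ with its last denominator replaced by $\sqrt T$.*
2. *If $\rho\ge2+3e^\lambda\sqrt T$, Eq. (1) holds exactly as printed.*

These bounds concern the relaxed mask and do not extend to the rounded mask $\mathbb 1[\theta_T>0]$. For example, take $\ell(v)=(v^{(1)}+v^{(2)}-1)^2$ and equal initial scores. The scores stay equal, so the rounded mask has loss 1, whereas the mask $(1,0)$ has loss 0.

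## 4 Counterexamples

Both examples use a single training sample, so the runs are deterministic. In both, $\theta^*$ exists.

### 4.1 Main Result

**Proposition 3.** *For all $t_l\ge t_s>0$, $c,G>0$ and $T\ge2$, there is a smooth loss in dimension $T-1$ that meets Assumption 1 and for which the run from $\theta_1=0$ satisfies*

$$
\mathcal L(\theta_T)-\mathcal L(\theta^*)\ge\frac G8\tanh\!\Big(\frac{cGt_lt_s}{32\sqrt T}\Big)\log T.
$$

*All entries of $\theta_1,\dots,\theta_T$ lie in $[0,cGt_s/8]$, and $\theta^*$ can be made arbitrarily close to $0$.*

As $T\to\infty$, this lower bound is asymptotic to

$$
\frac{cG^2t_lt_s}{256}\cdot\frac{\log T}{\sqrt T}.
$$

By Eq. (2), the right side of Eq. (1) is $O(1/\sqrt T)$, uniformly in $d$ and $M$. Hence Eq. (1) fails for every choice of the hyper-parameters, even with bounded iterates. The dependence on $T$ in Theorem 1 is optimal among dimension-independent bounds.

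One formula of Gao et al. (2021) omits the chain-rule factor from the derivative of the sigmoid. That reading only replaces $c$ by $c/t_s$ in Eq. (3), so the refutation applies to it too.

### 4.2 Ablation Study

We next check whether $R$ and $e^\lambda$ can be removed from Theorem 1. Let $d=1$ and

$$
\ell(v)=\begin{cases}G(5/8-v),&v\le1/2,\\ 2G(v-3/4)^2,&v\ge1/2.\end{cases}
$$

This loss meets Assumption 1, with $\theta^*=(\log3)/t_l$ and $\mathcal L^*=0$.

**Proposition 4.** *For this loss, $\mathcal L(\theta_T)-\mathcal L^*\ge G/32$ in each of the following cases:*

1. *$e^{t_s\theta_1}\ge7+8\lambda\sqrt T$;*
2. *$\theta_1=0$, $T\ge2$ and $e^\lambda\ge7+8\lambda\sqrt T$.*

**Initialisation.** By case 1, no bound that is independent of $\theta_1$ can tend to zero.

**Step Size.** In case 2, take $t_l=50$, $t_s=5$, $G=1$ and $c=4$. Then $\lambda=25$ and $1+C<247$. The error is at least $1/32>0.031$ for all $2\le T\le10^{14}$. At $T=10^6$, however, the right side of Eq. (1) is below $0.015$. With $\sqrt T$ as its last denominator, it is below $0.004$ at $T=10^{14}$. So the failure is not just a misprinted denominator.

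More generally, fix $t_l,t_s,G$, let $c\to\infty$, and take $T=\lfloor(e^\lambda/(9\lambda))^2\rfloor$. Case 2 eventually applies, while $R$ stays fixed, $c=\Theta(\lambda)$ and $\log T=O(\lambda)$. Any valid replacement for $K$ that is independent of $T$ is therefore $\Omega(e^\lambda/\lambda^3)$.

## 5 Conclusion

The original convergence bound for adapting by pruning does not hold in general. Under the same assumption, the relaxed loss of the last iterate converges at rate $\log T/\sqrt T$, and this rate is tight in the worst case over dimensions. The proof is short because the potential cancels the backward sigmoid to first order. A guarantee for the rounded mask would need further assumptions.

## Supplementary Material

### A Proof of Theorem 1

**One step.** By Eq. (4) and $|m(s)-m(u)|\le1$,

$$
\phi_u''=\frac{m'}h-\big(m-m(u)\big)\frac{h'}{h^2}\le\frac{t_l/4+t_s}{h}.
$$

Let $x$ and $g$ be corresponding coordinates of $\theta_i$ and $g_i$. The update sends $x$ to $x-\delta$, where $\delta=\alpha_ih(x)g$ and $t_s|\delta|\le\lambda$. Since $\log h$ is $t_s$-Lipschitz, $h(x)/h(\xi)\le e^\lambda$ for all $\xi$ between $x$ and $x-\delta$. Thus

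$$
\tfrac12\phi_u''(\xi)\,\delta^2\le\tfrac12\Big(\frac{t_l}4+t_s\Big)e^\lambda h(x)\,\alpha_i^2g^2\le K\alpha_i^2g^2,
$$

and Taylor's theorem gives

$$
\phi_u(x-\delta)\le\phi_u(x)-\alpha_i\,g\,\big(m(x)-m(u)\big)+K\alpha_i^2g^2.
$$

Sum over coordinates and use convexity. With $r_i=Kc^2G^2/i$, every $y\in\mathbb R^d$ satisfies

$$
\alpha_i\big[\ell(z_i;m(\theta_i))-\ell(z_i;m(y))\big]-r_i\le\Phi_y(\theta_i)-\Phi_y(\theta_{i+1}).
$$

Now let $y$ depend only on $z_1,\dots,z_{k-1}$. For $i\ge k$, the sample $z_i$ is independent of $(\theta_i,y)$. All these variables take finitely many values. Taking expectations, summing, and using $\Phi_y\ge0$ gives

$$
\sum_{i=k}^T\Big(\alpha_i\,\mathbb E[\mathcal L(\theta_i)-\mathcal L(y)]-r_i\Big)\le\mathbb E\,\Phi_y(\theta_k).\tag{6}
$$

**The last iterate.** Put

$$
\Delta_i=\mathbb E\mathcal L(\theta_i)-\mathcal L^*\ge0,\qquad A_k=\frac1{T-k+1}\sum_{i=k}^T(\alpha_i\Delta_i-r_i).
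$$

Eq. (6) with $k=1$ and $y=\theta^*$ gives $A_1\le R/T$. For the second choice of $R$, let $y$ run along a minimising sequence instead.

Eq. (6) with $y=\theta_k$ gives $(T-k+1)A_k\le\Delta_k\sum_{i=k}^T\alpha_i$. As the step sizes decrease, $A_k\le\alpha_k\Delta_k$. Hence, for $k<T$,

$$
(T-k)(A_{k+1}-A_k)=A_k-\alpha_k\Delta_k+r_k\le r_k.
$$

Divide by $T-k$, sum over $k$, and use $\frac1{k(T-k)}=\frac1T\big(\frac1k+\frac1{T-k}\big)$:

$$
\alpha_T\Delta_T=A_T+r_T\le\frac RT+r_T+\sum_{k<T}\frac{r_k}{T-k}=\frac RT+\frac{Kc^2G^2}{T}\Big(1+2\sum_{k<T}\frac1k\Big).
$$

The last bracket is at most $3+2\log T$. Dividing by $\alpha_T=c/\sqrt T$ completes the proof. ∎

### B Proof of Corollary 2

Since $\phi_{-u}(-x)=\phi_u(x)$, it suffices to bound $\phi_u(x)$ for $u\ge x$. By Eq. (5) and $1-m(s)\le\min\{1,e^{-t_ls}\}$,

$$
\phi_u(x)=\int_x^u\frac{m(u)-m(s)}{h(s)}\,ds\le\int_{-|x|}^\infty\frac{1-m(s)}{h(s)}\,ds\le\frac{4(e^{t_s|x|}-1)}{t_s^2}+\frac4{t_s(t_l-t_s)}.
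$$

Summing over coordinates gives the stated $R$.

Under the further conditions, $R\le16d/(3t_lt_s)<1$ and $K\le\rho e^\lambda$. Eq. (2) gives $1+C\ge\rho(\rho-2)$. Therefore $1+C\ge3K$ in case 1, and $1+C\ge3K\sqrt T$ in case 2. Both claims follow from Theorem 1 and $3+2\log T\le3(1+\log T)$. ∎

### C Proof of Proposition 3

**The trajectory.** Let $d=T-1$ and define $w_1,\dots,w_T\in\mathbb R^d$ by

$$
w_k^{(j)}=\begin{cases}\dfrac G{4(T-j)},&j<k,\\[2mm] -G/2,&j=k,\\ 0,&j>k.\end{cases}
$$

Then $\|w_k\|^2\le G^2(\pi^2/96+1/4)<G^2$. Define $\theta_1=0$ and $\theta_{i+1}=\theta_i-\alpha_ih(\theta_i)\odot w_i$ for $i<T$.

Coordinate $j$ is zero in $\theta_1,\dots,\theta_j$, and step $j$ raises it to $\alpha_jGt_s/8$. Fewer than $T-j$ steps follow, and each lowers it by at most $\alpha_jGt_s/(16(T-j))$. Hence

$$
\frac{cGt_s}{16\sqrt T}\le\theta_i^{(j)}\le\frac{cGt_s}8\qquad(j<i\le T).\tag{7}
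$$

The vector $x_i=m(\theta_i)-\frac12\mathbf 1$ is therefore positive in coordinates $j<i$ and zero in the others. It follows that $w_k^\top x_i<w_i^\top x_i$ for $k<i$, with equality for $k\ge i$.

**The loss.** Let

$$
f_\varepsilon(x)=\max_{1\le k\le T}\,(w_k^\top x-k\varepsilon).
$$

For small $\varepsilon>0$, the maximum at $x_i$ is attained only at $k=i$. So $f_\varepsilon$ is affine with gradient $w_i$ on a neighbourhood of $x_i$.

Convolve $f_\varepsilon$ with a smooth probability density supported in a ball about $0$. Choose its radius to be at most $\varepsilon$ and smaller than the radii of these $T$ neighbourhoods. The result $\tilde f_\varepsilon$ is smooth, convex and $G$-Lipschitz, and it satisfies

$$
\nabla\tilde f_\varepsilon(x_i)=w_i,\qquad |\tilde f_\varepsilon-f_0|\le(T+G)\varepsilon.
$$

Thus $\ell(v)=\tilde f_\varepsilon(v-\frac12\mathbf 1)$ meets Assumption 1. By induction, Eq. (3) produces exactly the trajectory above.

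**The minimiser.** Suppose that $f_0(x)\le0$. The inequalities $w_k^\top x\le0$ for $k=1,\dots,d$ give, in turn, $x^{(1)}\ge0,\dots,x^{(d)}\ge0$. Then $w_T^\top x\le0$ forces $x=0$. So $0$ is the unique minimiser of $f_0$, with value $0$.

By uniform convergence and compactness, the minimisers of $\ell$ on $[0,1]^d$ tend to $\frac12\mathbf 1$ as $\varepsilon\to0$. Hence $\theta^*$ exists for small $\varepsilon$ and tends to $0$.

**The error.** As $\varepsilon\to0$, the error $\mathcal L(\theta_T)-\mathcal L(\theta^*)$ tends to $f_0(x_T)=w_T^\top x_T$. By Eq. (7) and $\sigma(s)-\frac12=\frac12\tanh(s/2)$,

$$
w_T^\top x_T\ge\frac G8\tanh\!\Big(\frac{cGt_lt_s}{32\sqrt T}\Big)\sum_{j=1}^{T-1}\frac1{T-j}.
$$

The sum is strictly larger than $\log T$, so every sufficiently small $\varepsilon$ gives the claim. ∎

### D Proof of Proposition 4

By $e^s\ge1+s$ and Eq. (5),

$$
e^{t_s\theta_{i+1}}\ge e^{t_s\theta_i}\big(1-t_s\alpha_iG\,h(\theta_i)\big)\ge e^{t_s\theta_i}-\frac{4\lambda}{\sqrt i}.
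$$

Since $\sum_{i\le T}i^{-1/2}\le2\sqrt T$, we get $e^{t_s\theta_T}\ge e^{t_s\theta_k}-8\lambda\sqrt T$ for every $k\le T$.

In case 1, take $k=1$. In case 2, $\ell'(1/2)=-G$ gives $t_s\theta_2=\lambda$, and we take $k=2$. In both cases $e^{t_s\theta_T}\ge7$. As $t_l\ge t_s$, this implies $m(\theta_T)\ge7/8$, and so $\mathcal L(\theta_T)\ge2G(1/8)^2=G/32$. ∎
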